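# Exponential Convergence of the Expected Improvement for Function Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how quickly the expected improvement for function networks (EI-FN) finds the maximum of a network of Gaussian processes. Astudillo and Frazier (2021) proved that its regret tends to zero almost surely under the prior, and left the rate open. We prove that, on every directed acyclic network with sufficiently smooth nondegenerate node priors, the regret after $n$ evaluations is almost surely eventually below $e^{-cn}$. This covers squared exponential kernels and Matérn kernels of high order. For every Matérn order $\nu>2$, the regret is eventually below $e^{-cn^a}$, with an explicit $a>0$. The algorithm is unchanged, and the acquisition function only needs to be maximized up to a constant factor. We assume nothing about the maximizers, which in a network can form a continuum with positive probability. Finally, we show that exponential convergence can fail when $2\nu$ is smaller than the dimension of the domain.

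## 1 Introduction

We study Bayesian optimization (BO) of an objective computed by expensive functions $f_1,\dots,f_K$ that pass their outputs to one another along a directed acyclic graph. Each evaluation reveals all of these outputs. Astudillo and Frazier (2021) proposed giving each node a Gaussian process (GP) prior and evaluating where the expected improvement of the objective is largest. Their Theorem 1 states that this method, EI-FN, is asymptotically consistent. They left convergence rates open, observing that analyses of the classical expected improvement use a closed form that EI-FN lacks.

A small example shows a second obstacle. Suppose the settings $x\in[0,1]^D$ of a mill determine the grain size $y_1=f_1(x)$ of a powder, and the grain size determines the strength $f_2(y_1)$ of a ceramic. With positive prior probability, the best grain size $y^*$ lies strictly inside the attainable range. The maximizers then form the whole level set $\{f_1=y^*\}$. Fast rates in global optimization usually come from confining the search to a shrinking neighborhood of one point. Here the near-optimal region never shrinks to a point, and one must show that EI-FN does not spend its budget moving along it.

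In this paper, we prove rates for EI-FN on arbitrary networks, in the same almost sure sense as the consistency theorem. If the node priors are nondegenerate and have slightly more than two derivatives, the number of evaluations needed to reach regret $\epsilon$ is polynomial in $\log(1/\epsilon)$. Above an explicit finite smoothness threshold, it is $O(\log(1/\epsilon))$. We also prove a lower bound showing that some threshold is necessary.

The proof rests on two results. The first describes the maximizers of a random network. The second shows that, at all but a few steps, the realized improvement is comparable to the expected improvement with probability bounded away from zero. This takes the place of the missing closed form.

## 2 Related Work

Our work is closest to Astudillo and Frazier (2021). Their theorem extends consistency results for the classical expected improvement (Vazquez and Bect, 2010; Bect et al., 2019) and for composite functions (Astudillo and Frazier, 2019). None of these gives a rate.

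Regret bounds for networks are known for other algorithms, mostly based on confidence bounds (Kusakawa et al., 2022; Sussex et al., 2023; Li and Scarlett, 2024). They hold in the worst case over balls in a reproducing kernel Hilbert space (RKHS). For Matérn kernels they are polynomial, as the lower bounds of Li and Scarlett (2024) show they must be. In the RKHS setting with a single node, Bull (2011) proves polynomial rates for the expected improvement, and Wang et al. (2026) bound its cumulative regret when a nugget is used. These results concern a different model from ours, in which the nodes are drawn from the prior.

For a single GP sample path, de Freitas et al. (2012) obtain regret $O(e^{-\tau n/(\log n)^{D/4}})$ with high probability. They use a branch-and-bound algorithm and a unique maximizer, so their argument does not cover EI-FN or the example above.

We adapt several ideas from other areas.

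- Lemma B.1 is a standard transversality statement for Gaussian fields (see Azaïs and Wschebor, 2009; Lerario and Stecconi, 2019). We include a proof for $C^1$ paths.
- Deducing uniqueness from differentiability of the optimal value under a Gaussian shift is in the spirit of Kim and Pollard (1990).
- Lemma B.6 is a bound of eluder-dimension type (Russo and Van Roy, 2013).
- Proposition 1 uses the recursion from the analysis of greedy algorithms by Nemhauser et al. (1978).

## 3 Problem Setting

Let $\mathbb X=[0,1]^D$. Node $k$ reads the decision variables indexed by $I(k)$ and the outputs of its parents $J(k)\subset\{1,\dots,k-1\}$. Its input dimension is $d_k=|I(k)|+|J(k)|\ge1$. Let $d=\max_kd_k$, and let $H$ be the largest number of nodes on a directed path.

For $z=(x,y)\in\mathbb R^D\times\mathbb R^K$, write
$$u_k(z)=(x_{I(k)},y_{J(k)}),\qquad e_k(z)=f_k(u_k(z))-y_k .$$
Evaluating the network at $x$ reveals, without noise, the *trajectory* $z(x)$. This is the unique $z=(x,y)$ with $e_k(z)=0$ for all $k$. The objective is
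$$g(x)=\phi(z(x)),\qquad \phi(z)=\sum_{k=1}^K\phi_k(y_k),$$
where the $\phi_k$ are known polynomials of degree at most two, not all constant. The usual choice is $\phi(z)=y_K$. The general form also covers a known final node that adds losses or squared errors, as in the two epidemiological problems of Astudillo and Frazier (2021).

After evaluations at $x_1,\dots,x_n$, let $g_n^*=\max_{i\le n}g(x_i)$. The regret is $r_n=g^*-g_n^*$, where $g^*=\max_{\mathbb X}g$.

## 4 Convergence Rates with Full Network Observations

This section states our assumptions (§4.1), defines the algorithm (§4.2), and presents the upper bound (§4.3) and the lower bound (§4.4).

### 4.1 Statistical Model

The functions $f_k:\mathbb R^{d_k}\to\mathbb R$ are independent GPs, and $f=(f_1,\dots,f_K)$. We write $\mathbb P_n$ and $\mathbb E_n$ for conditioning on the first $n$ trajectories. Under $\mathbb P_n$ the nodes remain independent GPs, each conditioned on its own observed inputs and outputs.

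For a cube $Q$, let $\|\psi\|_{C^s(Q)}$ be the Hölder norm. It is the largest of the suprema of the partial derivatives of order less than $s$ and the $(s-\lceil s\rceil+1)$-Hölder constants of those of order $\lceil s\rceil-1$.

**Assumption 1.** For some $s>2$ and every $k$, $\mathbb E\|f_k\|_{C^s(Q)}$ is bounded over all unit cubes $Q\subset\mathbb R^{d_k}$.

**Assumption 2.** For every $k$ and all $u\ne u'$, the vectors $(f_k(u),\nabla f_k(u))$ and $(f_k(u),f_k(u'))$ have nonsingular covariance matrices.

With constant prior means, Assumption 1 holds for all $s$ for squared exponential kernels, and for $2<s<\nu$ for Matérn kernels of order $\nu$. This follows from stationarity, Fernique's theorem and the known regularity of the paths (Da Costa et al., 2023). Both families satisfy Assumption 2 because their spectral densities are positive.

### 4.2 Expected Improvement for Function Networks

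Let
$$\text{EI-FN}_n(x)=\mathbb E_n\big[\{g(x)-g_n^*\}^+\big],\qquad M_n=\max_{x\in\mathbb X}\text{EI-FN}_n(x).$$
Fix $\gamma\in(0,1]$ and $n_0\ge1$ initial points. Each later point is a measurable function of the data satisfying
$$\text{EI-FN}_n(x_{n+1})\ge\gamma M_n,\qquad n\ge n_0. \tag{1}$$
Exact maximization corresponds to $\gamma=1$.

We first record a simple bound, proved in Appendix A. It gives consistency from an integrability condition on the prior, in place of the condition on the sequence of posteriors used by Astudillo and Frazier (2021).

**Proposition 1.** *Consider any prior under which $g$ is continuous and $\mathbb E\max|g|<\infty$, and suppose that (1) holds. For every finite nonempty $\Gamma\subset\mathbb X$,*
$$\mathbb E r_n\le\mathbb E\big[g^*-\max_\Gamma g\big]+(1-\gamma/|\Gamma|)^{n-n_0}\,\mathbb E r_{n_0}.$$
*Moreover, $r_n\to0$ and $M_n\to0$ almost surely.*

### 4.3 Exponential Convergence of EI-FN

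Our main result bounds both the regret and its posterior expectation $R_n=\mathbb E_n[r_n]$.

**Theorem 1.** *Suppose that Assumptions 1 and 2 and condition (1) hold. Let $a\in(0,1]$ satisfy*
$$a<\frac{s\,\min\{s-2,1\}}{(3H+2)(4D+9)\,d}.$$
*Then, almost surely under the prior, there is a random $c>0$ such that*
$$\max\{r_n,R_n\}\le\exp(-cn^a)\quad\text{for all large }n.$$
*In particular, $r_n\le e^{-cn}$ eventually whenever $s>(3H+2)(4D+9)d$.*

With squared exponential kernels, convergence is therefore exponential on every network. With the Matérn 5/2 kernels used by Astudillo and Frazier (2021), it is faster than every power of $n$.

The proof is in Appendix B and has three parts.

First, call a node *active* if shifting its output changes the objective to first order at a maximizer. In the milling example, $f_2$ is active and $f_1$ is not. We show that the active nodes define a reduced problem with a nondegenerate local maximum. The inactive nodes can deliver any nearby input to this reduced problem.

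Second, we consider posterior draws whose reduced objective is not strongly concave near the best point found so far. A small Gaussian shift turns such a draw into one with a sizeable improvement on a sizeable set. These draws therefore have probability at most $M_n$ times a power of $\log(1/M_n)$. They contribute little to $\text{EI-FN}_n(x_{n+1})$ unless the trajectory at $x_{n+1}$ is poorly determined by the data.

Third, few steps have poorly determined trajectories. Each of the other steps contracts a localized posterior regret by a constant factor in expectation.

### 4.4 Necessity of a Smoothness Threshold

The next result is proved in Appendix C.

**Proposition 2.** *Suppose that Assumption 1 holds, $\phi(z)=y_K$, $I(K)=\{1,\dots,D\}$, and $f_K$ has a Matérn kernel of order $\nu>2$. The following hold almost surely, with a random $C<\infty$ and for all large $n$.*

*(a) Under any sequential design, $R_n\ge M_n\ge\exp(-Cn^{2\nu/D})$.*

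*(b) Under (1), $r_n\ge\exp(-Cn^{2\nu/D})$ on the event that all maximizers are interior. This event has positive probability.*

For these networks, Theorem 1 cannot hold with $a>2\nu/D$. When $2\nu<D$, exponential convergence fails, and only the value of $a$ can be improved.

## 5 Conclusion

We strengthened the consistency of EI-FN to exponential convergence for smooth priors, and to stretched exponential convergence for all nondegenerate priors with more than two derivatives. The results hold on every network.

The analysis has limitations. We do not claim that the exponent is sharp, and for Matérn 5/2 kernels it is far below the one in Proposition 2. The constant $c$ and the time from which the bound holds are random, so Theorem 1 does not give the same rate for $\mathbb E r_n$. Rates faster than polynomial for rougher priors, general known nodes or estimated hyperparameters would need further arguments.

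## A Proof of Proposition 1

Let $G_{n+1}=g_{n+1}^*-g_n^*$. By (1),
$$\gamma\,\mathbb E M_n\le\mathbb E G_{n+1}=\mathbb E r_n-\mathbb E r_{n+1}.$$
Thus $\sum_n\mathbb E M_n<\infty$, and $M_n\to0$ almost surely. Next,
$$r_n\le g^*-\max_\Gamma g+\sum_{x\in\Gamma}\{g(x)-g_n^*\}^+. \tag{2}$$
So $b_n=\mathbb E r_n-\mathbb E[g^*-\max_\Gamma g]$ satisfies $b_n\le|\Gamma|(b_n-b_{n+1})/\gamma$. This gives $b_{n+1}\le(1-\gamma/|\Gamma|)b_n$ and the stated bound.

Along finer and finer grids, $\mathbb E[g^*-\max_\Gamma g]\to0$ by dominated convergence. Hence $\mathbb E r_n\to0$. Since $r_n$ is nonincreasing, $r_n\to0$ almost surely. ∎

## B Proof of Theorem 1

Throughout, $|\cdot|$ is the maximum norm. The positive constants $C,c$ may change from line to line. They may depend on the realized $f$, but not on $n$ or on a posterior draw. Objects built from other node functions, such as $f'$ or $\tilde f$, carry the same accent.

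Neighborhoods of $f$ refer to locally uniform convergence of derivatives up to order two. This topology has a countable base of product sets $U=\prod_kU_k$, which we call *basic*.

### B.1 The Maximizers of a Random Network

**Lemma B.1.** *Let $\xi$ be an $\mathbb R^m$-valued Gaussian field with $C^1$ paths on an open subset of $\mathbb R^{m'}$, where $m'\le m$. Suppose that each $\xi(t)$ has nonsingular covariance. Almost surely, the derivative of $\xi$ is surjective at every zero. In particular, there are no zeros if $m'<m$.*

*Proof.* Fix $t_0$. Gaussian regression gives $\xi(t)=\xi_0(t)+S(t)\xi(t_0)$, where $\xi_0$ is independent of $\xi(t_0)$, and $S$ is deterministic and $C^1$ with $S(t_0)=I$. On the neighborhood where $S$ is invertible, put $T=-S^{-1}\xi_0$, so that $\xi=S(\xi(t_0)-T)$.

A zero with nonsurjective derivative makes $\xi(t_0)$ a critical value of $T$. The critical values of a $C^1$ map from $\mathbb R^{m'}$ to $\mathbb R^m$ form a null set, by Sard's theorem. Since $\xi(t_0)$ has a density and is independent of $T$, this event has probability zero. Countably many such neighborhoods cover the domain. ∎

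Along a trajectory $z(x)$, define multipliers $\lambda_j(x)$ by the backward recursion
$$\lambda_j=\phi_j'(y_j)+\sum_{k:\,j\in J(k)}\lambda_k\,\partial_{y_j}f_k(u_k). \tag{3}$$
Equivalently, $\phi+\sum_k\lambda_ke_k$ has zero gradient in $y$. By the chain rule, its gradient in $x$ is $\nabla g(x)$. Also, replacing $f_k$ by $f_k+t\psi$ changes $g(x)$ at the rate $\lambda_k\psi(u_k)$ at $t=0$.

Given a set $A$ of nodes, call a coordinate of $z$ *pinned* if it is an input or output of a node in $A$, or if $\phi$ depends on it. Let $v=v(z)$ collect the pinned coordinates. Then $\phi$ and the $e_k$ with $k\in A$ depend only on $v$.

Let $w=w(z)$ consist of the pinned coordinates other than $y_A$. For each $w$, the equations $e_k=0$, $k\in A$, have a unique solution $v=V(w)$. The *reduced objective* is $F(w)=\phi(V(w))$, so that $g(x)=F(w(z(x)))$. A vector $z$, $v$ or $w$ is *admissible* if its $x$-coordinates lie in $[0,1]$.

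**Lemma B.2.** *Almost surely, there are a set $A$ and a vector $v^*=V(w^*)$ with the following properties.*

*(a) Every maximizer $x$ of $g$ has $v(z(x))=v^*$ and $\{k:\lambda_k(x)\ne0\}=A$.*

*(b) There are $\delta_0,C>0$ such that the following holds for all $(f'_k)_{k\notin A}$ in a neighborhood of $(f_k)_{k\notin A}$. Let $z$ and $v'$ be admissible, with $v(z)$ and $v'$ within $\delta_0$ of $v^*$, and with $e'_k(z)=0$ for $k\notin A$. Then some admissible $z'$ satisfies*
$$v(z')=v',\qquad e_k'(z')=0\ \ (k\notin A),\qquad|z'-z|\le C|v'-v(z)|.$$

*(c) Write $w=(p,q)$, where $q$ collects the $x$-coordinates that equal $0$ or $1$ at $w^*$. Reflect these coordinates if needed so that $q^*=0$. Then $\nabla_p^2F(w^*)$ is negative definite, and $\partial_{q_i}F(w^*)<0$ for every $i$.*

*Proof.* **Step 1: proof of (a).** Let $\Sigma_k$ be the kernel of $f_k$, and let $\psi=\Sigma_k(\cdot,b)$ for a rational point $b$. Let $m(t)$ be the optimal value after $f_k$ is replaced by $f_k+t\psi$.

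The function $m$ is locally Lipschitz. By Fubini's theorem, there is a fixed $t$ at which it is almost surely differentiable. The laws of $f_k+t\psi$ and $f_k$ are equivalent by the Cameron–Martin theorem, so $m$ is almost surely differentiable at $0$.

The perturbed objective at a maximizer $x$ of $g$ is at most $m(t)$, with equality at $t=0$. Hence $m'(0)=\lambda_k(x)\Sigma_k(u_k(z(x)),b)$. For two maximizers, with multipliers $\lambda,\lambda'$ and inputs $u,u'$ at node $k$, we obtain
$$\lambda\Sigma_k(u,b)=\lambda'\Sigma_k(u',b)$$
for all rational $b$, and so for all $b$. Take $b\in\{u,u'\}$. By Assumption 2, either $(\lambda,u)=(\lambda',u')$ or $\lambda=\lambda'=0$.

All maximizers therefore share one multiplier vector $\lambda^*$. They also share the inputs and outputs of the nodes in $A=\{k:\lambda_k^*\ne0\}$. For any other pinned coordinate $y_j$, (3) reads $\phi_j'(y_j)=0$. This determines $y_j$, because $\phi_j$ is nonconstant and of degree at most two.

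**Step 2: nondegeneracy of the active nodes.** We use the following observation twice.

> (N) Fix $z$, a set $A'$ of nodes, and nonzero numbers $\mu_k$, $k\in A'$. Consider the variables $e_k(z)$ for $k\in A'$, and $\partial_i\sum_{k\in A'}\mu_ke_k(z)$ for the input coordinates $i$ of nodes in $A'$. Together they have nonsingular covariance.

Indeed, suppose that a combination with coefficients $\alpha_k$ and $\beta_i$ has zero variance. Independence and Assumption 2 force $\alpha_k=0$, and $\beta_i\mu_k=0$ for each input $i$ of $k$.

Fix any set $A$ and any face of $\mathbb X$. Call a coordinate *free* unless it is an $x$-coordinate fixed by the face. Regard
$$\mathcal L=\phi+\sum_{k\in A}\lambda_ke_k$$
as a function of the free pinned coordinates and of $\lambda_A\in(\mathbb R\setminus\{0\})^A$.

Its critical point equations are of two kinds. Those for the $\lambda_k$ and for the inputs of nodes in $A$ are jointly nondegenerate Gaussian, by (N). The others read $\phi_j'(y_j)=\lambda_j$ or $\phi_j'(y_j)=0$. These are deterministic affine equations in disjoint sets of variables. If they are solvable, they are linearly independent, and they define an affine space whose dimension is the number of random equations.

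Apply Lemma B.1 on this space. Almost surely, the Hessian of $\mathcal L$ is invertible at every critical point. Indeed, a vector in its kernel is tangent to the affine space and is annihilated by the derivative of the random equations.

Now add the equation $\partial_{x_i}\mathcal L=0$ for one pinned $x_i$ that is not free. By (N) and Lemma B.1, the enlarged system almost surely has no solution.

These conclusions hold simultaneously for all $A$ and all faces. In particular, the critical points form a countable set determined by $f_A=(f_k)_{k\in A}$. For the set $A$ of Step 1, the pair $(v^*,\lambda_A^*)$ is such a critical point, by (3) and the first-order conditions at a maximizer.

**Step 3: proof of (b).** Fix any $A$, condition on $f_A$, and fix one of the countably many critical points, with pinned coordinates $v^*$. Fix also a face compatible with $v^*$. Call a coordinate *adjustable* if it is free and not pinned.

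We claim that the following holds almost surely. At every $z$ on the face with $v(z)=v^*$ and $e_k(z)=0$ for $k\notin A$, the Jacobian of $(e_k)_{k\notin A}$ in the adjustable coordinates has full row rank.

Otherwise, some combination $\sum_{k\in A'}\mu_ke_k$ has zero derivative in all adjustable coordinates. Here $A'$ is nonempty and disjoint from $A$, every $\mu_k$ is nonzero, and one of them may be set to $1$. Let $S$ be the set of adjustable inputs of nodes in $A'$. If $k\in A'$ and $y_k$ is adjustable, then $y_k\in S$, since otherwise the derivative in $y_k$ would be $-\mu_k\neq0$. Thus the equations
$$e_k=0\ \ (k\in A'),\qquad\partial_i\sum_{k\in A'}\mu_ke_k=0\ \ (i\in S)$$
involve only the unknowns $z_S$ and $\mu$. There are $|S|+|A'|$ equations and $|S|+|A'|-1$ unknowns. The nodes in $A'$ are independent of $f_A$, so (N) and Lemma B.1 exclude a solution. There are finitely many choices of $A'$ and of the normalization, which proves the claim.

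Return to the $A$ and $v^*$ of Step 1. If (b) failed, there would be counterexamples with $\delta_0\to0$, $C\to\infty$ and $f'_k\to f_k$ for $k\notin A$. Their points $z$ are bounded, by induction over the nodes. A subsequence converges to an admissible $z^\infty$ with $v(z^\infty)=v^*$ and $e_k(z^\infty)=0$ for $k\notin A$.

Apply the claim to the face whose relative interior contains the $x$-part of $z^\infty$. It provides $K-|A|$ adjustable coordinates with invertible Jacobian. Near $z^\infty$, replacing $v(z)$ by $v'$ creates residuals $e_k'$ of size $O(|v'-v(z)|)$. By the inverse function theorem, moving these coordinates by $O(|v'-v(z)|)$ removes the residuals and preserves admissibility. The constants are uniform for $f'$ near $f$ in $C^1$. This contradicts $C\to\infty$.

**Step 4: proof of (c).** By (b), for each admissible $w$ near $w^*$, the vector $V(w)$ is part of a trajectory. So $w^*$ is a local maximizer of $F$ among admissible points.

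Change variables from $(w,y_A)$ to $(w,e_A)$, which is a triangular $C^2$ diffeomorphism. Then $\mathcal L=\Phi(w,e_A)+\lambda_A^\top e_A$, where $\Phi(w,0)=F(w)$. In these variables, the Hessian of $\mathcal L$ at the critical point is invertible exactly when $\nabla_p^2F(w^*)$ is. Also $\partial_{q_i}F(w^*)=\partial_{q_i}\mathcal L$ in either system of variables, because $\nabla_{y_A}\mathcal L=0$.

By Step 2, $\nabla_p^2F(w^*)$ is invertible and each $\partial_{q_i}F(w^*)$ is nonzero. Local maximality determines the signs. ∎

### B.2 Auxiliary Lemmas

Write $\tilde f$ for a draw from the time-$n$ posterior.

**Lemma B.3.** *Let $S\subset\mathbb X$ have diameter at most $\varrho$, and let $0<\Delta\le\beta$. Consider the event that the second derivatives of $\tilde g$ are bounded by $\beta$ on $\mathbb X$ and that $\tilde g(x)\ge g_n^*+\Delta$ for some $x\in S$. Its posterior probability is at most*
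$$C\big(1+\varrho\sqrt{\beta/\Delta}\big)^DM_n/\Delta .$$

*Proof.* Take the grid of mesh $1/m$ in $\mathbb X$, with $m=\lceil D\sqrt{\beta/\Delta}\rceil$. Round each coordinate of $x$ up if the corresponding derivative of $\tilde g$ is positive, and down otherwise. The linear Taylor term is nonnegative, so $\tilde g$ decreases by at most $D^2\beta/(2m^2)\le\Delta/2$.

At most $(\varrho m+3)^D$ grid points can result. By Markov's inequality, each has improvement at least $\Delta/2$ with probability at most $2M_n/\Delta$. ∎

**Lemma B.4.** *Let $F'$ be $C^2$ on a box of points $w=(p,q)$ with $0\le q_i\le1$. Suppose that $\nabla_p^2F'\preceq-\kappa I$ and $-\beta\le\partial_{q_i}F'\le-\kappa<0$ there. For $w$ and $\bar w=(\bar p,\bar q)$ in the box,*
$$F'(w)-F'(\bar w)\le C\big(|\nabla_pF'(\bar w)|^2/\kappa+\beta|\bar q|\big)-c\kappa|w-\bar w|^2,$$
*where $C,c$ depend only on the dimension.*

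*Proof.* First move from $\bar w$ to $(p,\bar q)$. By strong concavity, $F'$ increases by at most $\|\nabla_pF'(\bar w)\|_2^2/\kappa-\kappa\|p-\bar p\|_2^2/4$. Then change the $q_i$ one at a time. Each change adds at most $\beta\bar q_i-\kappa q_i\le2\beta\bar q_i-\kappa(q_i-\bar q_i)^2$. ∎

A polynomial is *multi-affine* if it is affine in each coordinate separately.

**Lemma B.5.** *Let $P$ be a polynomial on $\mathbb R^m$ of degree at most $H$, and let $Z$ be standard normal in $\mathbb R^m$. The constants below depend only on $m$ and $H$, and in (a) also on $\pi$.*

*(a) If $\mathbb P(|P(Z)|\le t)\ge\pi>0$, then $|P(\zeta)|\le Ct(1+|\zeta|)^H$ for all $\zeta$.*

*(b) Suppose that $P$ is multi-affine, and that $|P(\zeta')-P(\zeta)|\ge\omega$ with $|\zeta'-\zeta|\le R$. For each $t>0$, some $\sigma\in\{-1,1\}^m$ satisfies*
$$P(\zeta+t\sigma)\ge P(\zeta)+c\,\omega\min\{t/R,(t/R)^H\}.$$

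*Proof.* (a) It suffices to bound the coefficients by $Ct$. If no such $C$ existed, there would be polynomials $P_i$ with largest coefficient of modulus one and $\mathbb P(|P_i(Z)|\le1/i)\ge\pi$. A subsequential limit would be a nonzero polynomial that vanishes with positive probability, which is impossible.

(b) The polynomial $\sigma\mapsto P(\zeta+R\sigma)-P(\zeta)$ has a nonconstant monomial with coefficient of modulus at least $c\omega$. So $P_t(\sigma)=P(\zeta+t\sigma)-P(\zeta)$ has a coefficient of modulus at least $c\omega\min\{t/R,(t/R)^H\}$.

For uniform random signs $\sigma$, multi-affine monomials are orthonormal and bounded by one. Thus $\mathbb E P_t(\sigma)=0$, and every coefficient has modulus at most $\mathbb E|P_t(\sigma)|\le2\max_\sigma P_t(\sigma)$. ∎

Given a sequence $u_1,u_2,\dots$ in a cube $Q$, call its $i$th term *$\eta$-new* if some $\psi$ with $\|\psi\|_{C^s(Q)}\le1$ vanishes at all earlier terms and has $|\psi(u_i)|>\eta$.

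**Lemma B.6.** *If $Q$ has dimension at most $d$ and $\eta\le1/2$, then at most $C\eta^{-d/s}\log(1/\eta)$ terms are $\eta$-new.*

*Proof.* Partition $Q$ into $O(\eta^{-d/s})$ cubes of side $h$, where $h^s$ is comparable to a small multiple of $\eta$. Consider the terms in one cube, with center $b$. Let $\mathbf m(u)\in\mathbb R^N$ list the monomials in $u-b$ of degree less than $s$. By Taylor's theorem, each $\psi$ of norm at most one satisfies $\psi(u)=\theta^\top\mathbf m(u)+O(h^s)$ on this cube, with $|\theta|\le C$.

Let $\mathcal K$ be the convex hull of the ball of radius $h^s$ about the origin and the vectors $\pm\mathbf m(u_j)$ of the earlier terms in the cube. If $\psi$ vanishes at those terms, then $|\theta^\top\xi|\le Ch^s$ for all $\xi\in\mathcal K$. Hence $\mathbf m(u_i)\in3\mathcal K$ implies $|\psi(u_i)|\le Ch^s\le\eta$.

An $\eta$-new term therefore has $\mathbf m(u_i)\notin3\mathcal K$. The set $(\mathbf m(u_i)+\mathcal K)/2$ is then disjoint from $\mathcal K$ and lies in the next hull. So the volume of the hull grows by a factor of at least $1+2^{-N}$. This volume stays between $ch^{sN}$ and $C$, which allows $O(\log(1/\eta))$ such terms per cube. ∎

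### B.3 The Gain from One Evaluation

Put $\alpha=\min\{s-2,1\}$. For an integer $\ell\ge1$, let
$$\|f'\|_\ell=\max_k\|f'_k\|_{C^s([-\ell,\ell]^{d_k})}.$$
Assumption 1, Gaussian concentration and a union bound over unit cubes give
$$\mathbb P(\|f\|_\ell>\ell)\le Ce^{-c\ell^2}, \tag{4}$$
with deterministic constants.

If $\|f'\|_\ell\le\ell$, all node outputs stay in $[-\ell,\ell]$. By the chain rule and induction, an output at depth $j$ has first derivatives $O(\ell^j)$ and second derivatives $O(\ell^{2j-1})$. The $\alpha$-Hölder constants of its second derivatives are $O(\ell^{3j-2})$. Treat $\phi$ as one more node. For large $\ell$, we obtain
$$\|f'\|_\ell\le\ell\ \Longrightarrow\ g',\,V',\,F'\text{ have }C^{2+\alpha}\text{ norm at most }\Lambda:=\ell^{3H+2}. \tag{5}$$
The norms are taken on $\mathbb X$ for $g'$, and on the box of radius one around $w^*$ for $V'$ and $F'$. The bounds on $V'$ and $F'$ use only the nodes in $A$.

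The following three facts hold almost surely.

**(F1)** $\sup_n\mathbb E_n[\max\tilde g^2+\max|\nabla\tilde g|]<\infty$. By (4) and (5) the variable is integrable under the prior, so its conditional expectations form a convergent martingale.

**(F2)** For all large $\ell$, $\|f\|_\ell\le\ell$ and $\sup_n\mathbb P_n(\|\tilde f\|_\ell>\ell)\le e^{-4\ell}$. This follows from (4), Doob's maximal inequality and the Borel–Cantelli lemma.

**(F3)** For every basic $U$ containing $f$, the sequence $\pi_n=\mathbb P_n(U)$ has a positive limit, and $\mathbb E_n[(\pi_{n+1}-\pi_n)^2]\to0$. Indeed, the limit $\pi_\infty$ is the conditional probability of $U$ given all the data, so $\mathbb P(f\in U,\pi_\infty=0)=0$. The conditional variances have a sum with expectation at most one.

Fix an outcome on which these facts, Proposition 1 and Lemma B.2 hold. Let $\lambda_k'(w)$, $k\in A$, be given by (3) at $V'(w)$, with the sum restricted to $A$. For the realized $f$ at $w^*$, these equal the nonzero numbers $\lambda_k^*$.

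By Lemma B.2 and continuity, we can choose $\kappa>0$, a box $\mathcal B=\{w\text{ admissible}:|w-w^*|\le\delta\}$, and a basic $U\ni f$ such that every $f'\in U$ has the following properties:

- On $\mathcal B$, we have $\nabla_p^2F'\preceq-\kappa I$, $\ \partial_{q_i}F'\le-\kappa$, $\ |\lambda_k'|\ge\kappa$ for $k\in A$, and $|V'-v^*|\le\delta_0$.
- The derivatives up to order two of $g'$ on $\mathbb X$, of $V'$ and $F'$ on $\mathcal B$, and of the $f_k'$ at the corresponding inputs are bounded by $C$.
- Every maximizer $x$ of $g'$ has $w(z'(x))\in\mathcal B$.
- Lemma B.2(b) applies.

At a time $n$ with $0<M_n<1$, set
$$\ell=\lceil\log(1/M_n)\rceil,\qquad\rho=\Lambda^{-3/\alpha},\qquad\eta=\Lambda^{-(4D+9)/\alpha}.$$
Along these times $\ell\to\infty$, and $M_n$ is eventually smaller than any fixed power of $1/\ell$.

For each $k$, fix a cube containing $u_k(z(\mathbb X))$. Call time $n$ *exploratory* if, for some $k$, the term $u_k(z(x_{n+1}))$ is $\eta$-new in the sequence of inputs to node $k$.

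**Lemma B.7.** *At every sufficiently large time $n$ that has $M_n>0$ and is not exploratory,*
$$\mathbb E_n[r_n1_U]\le CM_n\qquad\text{and}\qquad\mathbb E_n[G_{n+1}1_U]\ge cM_n .$$

*Proof.* Let $\bar z$ be a best trajectory observed so far, with parts $\bar x$, $\bar v$, $\bar w=(\bar p,\bar q)$ and $\bar u_k$. Since $r_n\to0$, Lemma B.2(a) and compactness give $\bar v\to v^*$. Posterior draws interpolate the data, so $\bar z$ is also a trajectory of $\tilde f$. In particular, $\tilde V(\bar w)=\bar v$ and $\tilde F(\bar w)=g_n^*$.

For $k\in A$, write the Gaussian vector $(\nabla\tilde f_k(\bar u_k),\nabla^2\tilde f_k(\bar u_k))$ as $m_k+T_kZ_k$, with $Z_k$ standard normal. We add independent randomness if its covariance is singular. The blocks of $Z=(Z_k)_{k\in A}$ are independent, and $(Z,\tilde f_A)$ is independent of the other nodes. Conditioning reduces covariance, so $|T_k|\le C$.

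By (F2) and (F3), we can fix one interpolating draw $f^0\in U$ with $\|f^0\|_\ell\le\ell$ whose vector $Z^0$ satisfies $|Z^0|\le C$. It follows that $|m_k|\le C$.

The chain rule expresses $\nabla\tilde F(\bar w)$, the Jacobian $W(Z)=\partial_p\tilde V(\bar w)$, and the multipliers $\lambda_k(Z)=\tilde\lambda_k(\bar w)$ as sums over directed paths. Each node on a path contributes at most one factor. These quantities are therefore multi-affine in $Z$, with degree at most $H$ and bounded coefficients. The multiplier $\lambda_k(Z)$ involves only blocks strictly downstream of $k$.

**Step 1: the gradient at $\bar w$ is small.** Let $t$ be smaller than a suitable constant. Suppose that $\tilde f\in U$ and $|\nabla_p\tilde F(\bar w)|^2+|\bar q|\ge t^2$. Then we can increase $\tilde F$ by $ct^2$, either by a gradient step of length $ct$ in $p$ or by lowering one $q_i$ by $t^2/2$.

By Lemma B.2(b), $\tilde g$ attains this larger value within distance $Ct$ of $\bar x$. Lemma B.3 now gives
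$$\mathbb P_n\big(\tilde f\in U,\ |\nabla_p\tilde F(\bar w)|^2+|\bar q|\ge t^2\big)\le CM_n/t^2 .$$
Take $t^2$ to be a large constant times $M_n$. Since $\pi_n\ge c$, we have $|\nabla_p\tilde F(\bar w)|^2+|\bar q|\le CM_n$ with probability at least $c$. By Lemma B.5(a), for every value of $Z$,
$$|\bar q|\le CM_n,\qquad|\nabla_p\tilde F(\bar w)|^2\le CM_n(1+|Z|)^{2H}. \tag{6}$$
For $\tilde f\in U$ and $w\in\mathcal B$, Lemma B.4 then gives
$$\tilde F(w)-g_n^*\le CM_n(1+|Z|)^{2H}-c|w-\bar w|^2. \tag{7}$$
Apply (7) at a maximizer of $\tilde g$ and take expectations. This proves the first claim.

**Step 2: the Hessian at $\bar w$ is nearly multi-affine.** Let $|Z|\le2\ell$, and let $W_{(k)}$ consist of the rows of $W$ indexed by the inputs of node $k$. For $k\in A$, put
$$\varepsilon_k=\big(\nabla\tilde f_k(\bar u_k)-\nabla f_k^0(\bar u_k)\big)^\top W_{(k)}(Z^0).$$
Replacing only the block $Z_k^0$ of $Z^0$ by $Z_k$ changes the $p$-gradient of the reduced objective by exactly $\lambda_k(Z^0)\varepsilon_k$. Since $|\lambda_k(Z^0)|\ge\kappa$, (6) gives $|\varepsilon_k|\le C\ell^H\sqrt{M_n}$.

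The row of $W(Z)-W(Z^0)$ indexed by $y_k$ equals
$$\varepsilon_k+\nabla\tilde f_k(\bar u_k)^\top\big(W_{(k)}(Z)-W_{(k)}(Z^0)\big),$$
and the rows indexed by $w$ vanish. Since $|\nabla\tilde f_k(\bar u_k)|\le C\ell$, induction gives $|W(Z)-W(Z^0)|\le C\ell^{2H}\sqrt{M_n}$.

Differentiate $\tilde F=(\phi+\sum_{k\in A}\lambda_k(Z)\tilde e_k)\circ\tilde V$ twice at $\bar w$. The terms containing second derivatives of $\tilde V$ vanish by (3), so
$$\nabla_p^2\tilde F(\bar w)=W(Z)^\top N(Z)W(Z),\qquad N(Z)=\nabla^2\phi+\sum_{k\in A}\lambda_k(Z)\nabla^2\tilde e_k(\bar v).$$
The matrix $Q(Z)=W(Z^0)^\top N(Z)W(Z^0)$ is multi-affine, with degree at most $H$ and bounded coefficients. For $|Z|\le2\ell$, it differs from $\nabla_p^2\tilde F(\bar w)$ by $O(e^{-\ell/3})$.

Combine this with (5) and $\rho^\alpha=\Lambda^{-3}$. If $|Z|\le2\ell$, $\|\tilde f_A\|_\ell\le\ell$ and $|w-\bar w|\le\rho$, then
$$\nabla_p^2\tilde F(w)=Q(Z)+O(\Lambda^{-2}),\qquad\partial_{q_i}\tilde F(w)=\partial_{q_i}\tilde F(\bar w)+O(\Lambda^{-2}). \tag{8}$$

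**Step 3: weak concavity is unlikely.** Let $\mathcal P$ consist of the polynomials $\theta^\top Q(Z)\theta$ with $\|\theta\|_2=1$, together with the polynomials $\partial_{q_i}\tilde F(\bar w)$. Put $\Psi(Z)=\max_{P\in\mathcal P}P(Z)$. Since $f^0\in U$, we have $\Psi(Z^0)\le-\kappa$.

Suppose that $|Z|\le2\ell$, $\|\tilde f_A\|_\ell\le\ell$ and $\Psi(Z)\ge1/\Lambda$. By (8), some admissible $w$ within $\rho$ of $\bar w$ has
$$\tilde F(w)\ge g_n^*+\Delta,\qquad\Delta=\rho^2/(4\Lambda).$$
To find it, either move $p$ by one of $\pm\rho\theta$, or increase one $q_i$ by $\rho$. By (5), $\tilde V(w)$ is within $\delta_0$ of $v^*$.

Independently, with probability at least $c$, the nodes outside $A$ lie in $\prod_{k\notin A}U_k$ and have norm at most $\ell$. In that case Lemma B.2(b) gives $\max\tilde g\ge g_n^*+\Delta$.

Apply Lemma B.3 with $S=\mathbb X$ and $\beta=\Lambda$, and use (F2) to remove the condition on $\|\tilde f_A\|_\ell$. Since $\Lambda/\Delta\le4\Lambda^{8/\alpha}$ and $1/\Delta\le4\Lambda^{7/\alpha}$, we obtain
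$$\mathbb P_n\big(|Z|\le2\ell,\ \Psi(Z)\ge1/\Lambda\big)\le C\Lambda^{(4D+7)/\alpha}M_n. \tag{9}$$

We draw two consequences. First, let $|\zeta|\le\ell$ and $\Psi(\zeta)\ge-1/\Lambda$. A polynomial $P\in\mathcal P$ attaining $\Psi(\zeta)$ has $P(\zeta)-P(Z^0)\ge\kappa/2$. Lemma B.5(b), with $R=2\ell$ and $t=1/\ell$, gives a sign vector $\sigma$ such that
$$\Psi(\zeta+\sigma/\ell)\ge-1/\Lambda+c\ell^{-2H}\ge1/\Lambda .$$
There are boundedly many sign vectors. On $\{|\zeta|\le\ell\}$, each shift by $\sigma/\ell$ changes the standard normal density by a bounded factor. Hence (9) implies
$$\mathbb P_n\big(|Z|\le\ell,\ \Psi(Z)\ge-1/\Lambda\big)\le C\Lambda^{(4D+7)/\alpha}M_n. \tag{10}$$

Second,
$$\Psi(\zeta)\le-\kappa/2\quad\text{whenever }|\zeta|\le\ell^{1/3}. \tag{11}$$
Otherwise, apply Lemma B.5(b) with $R=2\ell^{1/3}$ and $t$ a large constant times $R$. It gives a $P\in\mathcal P$ that is at least $2$ at a point of norm $O(\ell^{1/3})$. The coefficients of $P$ are bounded, so $P\ge1$ on a ball of radius $c\ell^{-H}$ around that point. This ball has Gaussian measure at least $\exp(-C\ell^{2/3})$. That contradicts (9), whose right side is at most $e^{-\ell/2}$ for large $n$.

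**Step 4: the improvement at $x_{n+1}$.** Let $z^+$, $\tilde z$ and $z^0$ be the trajectories at $x_{n+1}$ under $f$, $\tilde f$ and $f^0$. The variable $\tilde G=\{\phi(\tilde z)-g_n^*\}^+$ has the posterior law of $G_{n+1}$.

Suppose that $\|\tilde f\|_\ell\le\ell$. The difference $\tilde f_k-f_k$ vanishes at the earlier inputs of node $k$ and has norm at most $2\ell$. Since time $n$ is not exploratory, its modulus at $u_k(z^+)$ is at most $2\ell\eta$. Therefore
$$|\tilde y_k-y_k^+|\le C\ell\,|u_k(\tilde z)-u_k(z^+)|+2\ell\eta ,$$
and induction gives $|\tilde z-z^+|\le C\ell^H\eta$. The same bound holds for $z^0$.

Suppose also that $\tilde G>0$. Then $g(x_{n+1})\ge g^*-r_n-C\ell^H\eta$. For large $n$, Lemma B.2(a) and compactness imply $w(z^0)\in\mathcal B$. Applying (7) to $f^0$ gives
$$-C\ell^H\eta\le\phi(z^0)-g_n^*\le CM_n-c|w(z^0)-\bar w|^2 .$$
Since $M_n\le\eta$, it follows that
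$$\tilde G\le\Lambda\eta\qquad\text{and}\qquad|w(\tilde z)-\bar w|^2\le\Lambda\eta\le\rho^2. \tag{12}$$

If, in addition, $|Z|\le\ell$ and $\Psi(Z)<-1/\Lambda$, then (8) lets us apply Lemma B.4 within distance $\rho$ of $\bar w$. We use the concavity parameter $|\Psi(Z)|/2$ and $\beta=C(1+|Z|)^H$. Together with (6), this gives
$$\tilde G\le CM_n(1+|Z|)^{2H}\big(1+1/|\Psi(Z)|\big). \tag{13}$$

We now split the expectation $\mathbb E_n\tilde G\ge\gamma M_n$ into four cases, each excluding the previous ones.

1. *$\|\tilde f\|_\ell>\ell$ or $|Z|>\ell$.* This has probability at most $2M_n^4$. By (F1) and the Cauchy–Schwarz inequality, it contributes $O(M_n^2)$.
2. *$\Psi(Z)\ge-1/\Lambda$.* By (10) and (12), this contributes at most $C\Lambda^{1-2/\alpha}M_n=o(M_n)$.
3. *$|Z|>\ell^{1/3}$.* By (13), this contributes at most $CM_n\ell^{2H}\Lambda\exp(-c\ell^{2/3})=o(M_n)$.
4. *The remaining event $E$.* Here (11) and (13) give $\tilde G\le CM_n(1+|Z|)^{2H}$.

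For large $n$, the variable $\tilde G1_E$ thus has mean at least $\gamma M_n/2$ and second moment at most $CM_n^2$. The Paley–Zygmund inequality yields
$$\mathbb P_n(G_{n+1}\ge\gamma M_n/4)\ge c .$$

Finally, $G_{n+1}$ is known at time $n+1$, so $\mathbb E_n[G_{n+1}1_U]=\mathbb E_n[G_{n+1}\pi_{n+1}]$. By (F3) and Chebyshev's inequality, $\pi_n\ge c$ and $\mathbb P_n(\pi_{n+1}<\pi_n/2)\to0$. The second claim follows. ∎

### B.4 Completing the Proof

*Proof of Theorem 1.* Fix a basic set $U$ and a rational $\epsilon\in(0,1)$, both deterministic. Put $Y_n=\mathbb E_n[r_n1_U]$, so that
$$\mathbb E_n[Y_{n+1}]=Y_n-\mathbb E_n[G_{n+1}1_U].$$
Call time $n$ *productive* if $\mathbb E_n[G_{n+1}1_U]\ge\epsilon\max\{Y_n,M_n\}$. This property is determined by the first $n$ observations.

Let $N_n$ count the productive times before $n$. Then $(1-\epsilon)^{-N_n}Y_n$ is a nonnegative supermartingale, so it is almost surely bounded. At a productive time with $M_n>e^{-L}$,
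$$\epsilon e^{-L}\le\mathbb E_n[G_{n+1}1_U]\le Y_n\le C(1-\epsilon)^{N_n}.$$
Hence, for every integer $L\ge2$, at most $CL$ productive times have $M_n>e^{-L}$.

Almost surely, this holds for all of the countably many pairs $(U,\epsilon)$. By Lemma B.7, there is a pair for which every large time with $M_n>0$ is productive or exploratory.

Let $B=(3H+2)(4D+9)/\alpha$. A time with $e^{-L}<M_n<1$ has $\ell\le L$, and so $\eta\ge L^{-B}$. By Lemma B.6, at most $CL^{Bd/s}\log L$ such times are exploratory. Since $a\le1$ and $a<s/(Bd)$,
$$\#\{n:M_n>e^{-L}\}\le C\big(L+L^{Bd/s}\log L\big)\le CL^{1/a}.$$

Some time $n\le CL^{1/a}$ therefore has $M_n\le e^{-L}$. Apply (2) to the grid of mesh $1/m$, with $m=\lceil e^{L/(D+1)}\rceil$, and use (F1). At that time, for large $L$,
$$R_n\le C/m+(m+1)^DM_n\le\epsilon_L:=e^{-L/(D+2)}.$$
Thus the stopping time $\tau_L=\inf\{n\ge n_0:R_n\le\epsilon_L\}$ is at most $CL^{1/a}$ for large $L$.

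The sequence $R_n$ is a nonnegative supermartingale, and $r_n$ is nonincreasing. The maximal inequality and Markov's inequality, applied at $\tau_L$, give
$$\mathbb P\Big(\tau_L<\infty,\ \sup_{n\ge\tau_L}\max\{r_n,R_n\}>L^2\epsilon_L\Big)\le2/L^2 .$$
By the Borel–Cantelli lemma, almost surely $\max\{r_n,R_n\}\le L^2\epsilon_L$ for all large $L$ and all $n\ge CL^{1/a}$. Taking $L=\lfloor(n/C)^a\rfloor$ proves the theorem. ∎

## C Proof of Proposition 2

We use two standard facts (see Kanagawa et al., 2018).

First, the posterior standard deviation of a value or directional derivative $Tf_K$ equals the supremum of $|T\psi|$ over functions $\psi$ of RKHS norm at most one that vanish at the observed inputs.

Second, the Matérn RKHS is the Sobolev space of order $\nu+d_K/2$ on $\mathbb R^{d_K}$, with an equivalent norm. For a fixed smooth $\psi$ supported in the open unit ball and $t\le1$, the function $\psi((\cdot-u)/t)$ therefore has norm at most $Ct^{-\nu}$.

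We also use (F1), whose proof applies to every sequential design.

**(a)** Some $x\in\mathbb X$ is at distance at least $t=cn^{-1/D}$ from $x_1,\dots,x_n$. Node $K$ reads all of $x$, so its input at $x$ is at least this far from its observed inputs, whatever the parent outputs are.

Condition on the data and on $f_1,\dots,f_{K-1}$. Then $g(x)$ is Gaussian, and a test function with $\psi(0)=1$ shows that its standard deviation is at least $ct^\nu$. By (F1) and Markov's inequality, its conditional mean is at least $-C$ with posterior probability at least $1/2$. Since $g_n^*\le C$,
$$M_n\ge\mathbb P_n\big(g(x)\ge g_n^*+1\big)\ge\exp(-Ct^{-2\nu}).$$
Finally, $R_n\ge M_n$ because $r_n\ge\{g(x)-g_n^*\}^+$ for every $x$.

**(b)** Let $t_n$ be the distance from $x_n$ to the earlier points, with $t_1=1$. By (F1), $\text{EI-FN}_n(x_{n+1})\le Ct_{n+1}$. Thus (1) and part (a) give $t_n\ge\exp(-Cn^{2\nu/D})$ for large $n$.

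Condition on the first $n$ trajectories and on $f_1,\dots,f_{K-1}$. Then $\partial_1g(x_n)$ is a directional derivative of $f_K$, in a direction whose first coordinate is $1$. Choose $\psi$ equal to the first coordinate function near the origin. When centered at the $n$th input and rescaled by $t_n>0$, it vanishes at every observed input and has directional derivative $1/t_n$.

The conditional standard deviation of $\partial_1g(x_n)$ is therefore at least $ct_n^{\nu-1}$, with a deterministic $c$. By the Borel–Cantelli lemma,
$$|\partial_1g(x_n)|\ge n^{-2}t_n^{\nu-1}\quad\text{for all large }n.$$
The same variance bound, applied at the first visit to each point, shows that $\partial_1g(x_n)\ne0$ for every $n$. After enlarging $C$, we have $|\nabla g(x_n)|\ge\exp(-Cn^{2\nu/D})$ for all $n$.

If all maximizers are interior, then $g^*-g(x)\ge c|\nabla g(x)|^2$ on $\mathbb X$. Near the maximizers this follows by taking a gradient step, and elsewhere by compactness. Minimizing over $x_1,\dots,x_n$ gives the bound on $r_n$.

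It remains to show that this event has positive probability. Condition on $f_1,\dots,f_{K-1}$, so that the inputs of node $K$ range over a fixed compact set. The Matérn RKHS is dense in the continuous functions on this set, so the prior of $f_K$ has full support there. With positive probability, $g$ is therefore uniformly within $1/10$ of $-\sum_i(x_i-\tfrac12)^2$. In that case no maximizer lies on the boundary. ∎
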